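# A First Moment Formula for Nested Systems of Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of several copies of a spherical spin glass with constrained overlaps is given by a Parisi type formula. We consider the larger class of quantities obtained from finitely many independent Gaussian tensors by a fixed number of nested maxima, minima and free energies. The payoff is continuous and may depend nonlinearly on overlaps, energies and gradients. We prove a variational formula for the limit of every such quantity and for its large deviations at speed $N$. The formula shows that the first moment method is exact once it is applied to all vectors that message passing can reach from a configuration. We also prove that every nested quantity is uniformly approximated by a continuous function of finitely many constrained ground state energies.

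## 1. Introduction

The free energy of the spherical mixed $p$-spin model was predicted by Crisanti and Sommers [7] and computed by Talagrand [22] and W.-K. Chen [6]. For several copies with a constrained overlap matrix, Panchenko and Talagrand [19] gave an upper bound, and Ko [17] showed that it is sharp for even $p$. Convexity of the covariance has since been removed, in [5] for multi-species spherical models and in [3] for spherical vector spins. The latter work builds on [4, 12].

These formulas describe which tuples of configurations exist with given overlaps and energies, and what volume they occupy. The Hamiltonian is linear in the disorder, and all copies are optimized in the same direction. Many natural questions are not of this form. One may ask for a configuration with a small gradient, or for one that has no good neighbour at a given overlap. One may also ask for the value of a game in which two players choose copies in turn. Random games have been studied by the replica method [14, 23], but we know of no earlier formula that covers such questions in general.

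This paper gives one, for Gaussian disorder and a fixed number of tensors, copies and moves. The quenched limit is the annealed variational problem restricted to configurations without a first moment obstruction (Theorem 2.1). A recursive version identifies all nested limits and their large deviations (Theorem 2.2). Moreover, constrained systems of copies carry all the information: their ground state energies determine every nested quantity (Theorem 2.3). The models for these statements are the expectation threshold of Kahn and Kalai [15] and the theory of sparse random graphs of Shelah and Spencer [20] and Baldwin and Shelah [1].

The proof uses neither Guerra's interpolation nor ultrametricity. Our functional comes from a tensor version of the tridiagonal matrix model [8], combined with Bolthausen's conditioning [2]. For matrices, the analogous functional is one side of the Killip–Simon sum rule [16], in the probabilistic form of [10]. Section 5 extends Subag's uniform concentration on bands [21], which Huang and Sellke [13] combined with a second moment argument to reprove the spherical Parisi formula. The role of trees in Section 6 is as in Montanari and Wein [18], and the fourth moment computation there is standard for random tensor networks [11].

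## 2. Model Description

A *signature* is a finite list of integers $p_a\ge1$. A *system* on a real Hilbert space is a list $J=(J_a)$ of bounded $p_a$-linear forms. Forms of order one are identified with vectors, and $(J,y)$ denotes $J$ with a tuple of vectors $y=(y_1,\dots,y_k)$ appended. We write $\|J\|$ for the supremum of the forms on unit vectors, and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms.

The Gaussian system $\mathbf J_N$ on $\mathbb R^N$ has independent $N(0,1/N)$ entries. Let $\nu_N$ be the law of a tuple of vectors with such entries. Spins are unit vectors, so $NJ_a(\sigma,\dots,\sigma)$ is the pure $p_a$-spin Hamiltonian.

A *tree* is a symbol $T=(a,j,(T_i)_{i\ne j})$, where $i,j\le p_a$ and the $T_i$ are trees. The recursion starts from the indices $a$ with $p_a=1$. Given vectors $v_S$ indexed by trees, let $J[T;v]$ be the vector obtained by inserting $v_{T_i}$ in slot $i$ of $J_a$ for every $i\neq j$. The *monomials* are defined by $t_T=J[T;t]$, and a *term* is a linear combination of monomials. The terms of $(J,\sigma)$ include the spins, the gradients, and the iterates of message passing started from $\sigma$.

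An *observable* is a sequence of functions of systems on $\mathbb R^N$, built by the following rules.

1. A bounded continuous function of finitely many inner products of terms has depth $0$.
2. If $\phi(J,y)$ has depth at most $d$, then the following function has depth at most $d+1$:
$$\mathsf F\phi(J)=\frac1N\log\int \exp N\phi(J,y)\,d\nu_N(y).$$
3. A bounded continuous function of finitely many observables of depth at most $d$ has depth at most $d$. So does a bounded measurable $f$ that can be approximated by such observables in each seminorm $\limsup_N\sup_{\|J\|\le R}|f(J)|$.

By induction, observables are rotation invariant and uniformly continuous on each ball $\|J\|\le R$, uniformly in $N$ and up to errors that vanish as $N\to\infty$. Adding finitely many tensor products of terms to a tensor does not increase the depth. Neither does rescaling a vector by a continuous function of its norm.

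Replacing $y_i$ by $y_i/|y_i|$ in $\beta^{-1}\mathsf F(\beta\phi)$ gives the spherical free energy at any $\beta\ne0$. Letting $\beta\to\pm\infty$ gives maxima and minima over spheres, and similarly over balls. In particular,
$$\max_{\sigma^1}\min_{\sigma^2}\max_{\sigma^3}\cdots\,\phi(J,\sigma^1,\dots,\sigma^d)$$
is an observable. Polynomial payoffs are covered by truncation, since $\|\mathbf J_N\|$ is almost surely bounded. We call $\max_{|y_i|\le R}\phi(J,y)$ *existential* when $\phi$ is as in rule 1. These are the ground state energies of coupled copies with soft constraints.

### 2.1. The Variational Functional

Enumerate the trees so that each follows its subtrees. For a system $B$, construct orthonormal vectors $e_T$ by the Gram–Schmidt rule: $e_T$ is the normalized component of $B[T;e]$ orthogonal to all earlier vectors.

An *entry* is a tuple $(a,T_1,\dots,T_{p_a})$. Put $\hat T_j=(a,j,(T_i)_{i\ne j})$. The entry is a *pivot* if $T_j=\hat T_j$ for some $j$, *void* if $T_j$ comes after $\hat T_j$ for some $j$, and *free* otherwise. At most one $j$ can satisfy either condition. An *array* is a function of the entries that is positive on pivots and zero on void entries. The numbers $\alpha=B_a(e_{T_1},\dots,e_{T_{p_a}})$ form the array of $B$, and we set
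$$I(B)=I(\alpha)=\frac12\sum_{\rm pivot}(\alpha^2-1-\log\alpha^2)+\frac12\sum_{\rm free}\alpha^2. \tag{2.1}$$
If the Gram–Schmidt rule breaks down, we set $I(B)=\infty$.

The *free system* $E$ on $\ell^2(\text{trees})$ equals $1$ on pivots and $0$ elsewhere. It is bounded, since $E_a$ is a sum of $p_a$ forms defined by isometries. By induction, $t_T(E)$ equals $e_T$ plus a combination of smaller trees built from the same tensors. Hence there are unique terms $w_T$ with $w_T(E)=e_T$.

Enlarge the signature by finitely many vectors, called *seeds*, and form its free system. A *planting* is a system $B=E+D$ of the original signature on this larger space, with $|D|<\infty$. More seeds can always be added, extending $D$ by zero. If $y$ is a tuple in this space, then $(B,y)$ is again a planting. Define
$$\kappa(B)=\sup\big\{I(B,g,m+\eta z)-h(m,\eta)\big\},\qquad h(m,\eta)=\tfrac12|m|^2+\tfrac l2(\eta^2-1-\log\eta^2). \tag{2.2}$$
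The supremum is over $l\ge0$, $\eta>0$, tuples $g$ of new seeds, $l$-tuples $z$ of further new seeds, and $l$-tuples $m$ of finitely supported vectors that do not involve $z$. Taking empty tuples shows that $\kappa\ge I\ge0$.

The meaning of (2.2) is as follows. The expected measure of the tuples that look like $(g,m+\eta z)$ is $e^{-NI}$. If $m$ exists, its random perturbations already have measure $e^{-Nh}$. So $\kappa(B)=0$ says that Markov's inequality rules out none of the vectors $m$.

### 2.2. The Limit of the Free Energy

Write $V(f)$ for the almost sure limit of $f(\mathbf J_N)$. Its existence is part of the statements below.

**Theorem 2.1.** *Let $\phi(J,y)$ be as in rule 1. Then*
$$\lim_{N\to\infty}\frac1N\log\mathbb E\int e^{N\phi(\mathbf J_N,y)}d\nu_N(y)=\sup_{(B,y)}\{\phi(B,y)-I(B,y)\},$$
$$V(\mathsf F\phi)=\sup_{(B,y):\ \kappa(B)=0}\{\phi(B,y)-I(B,y)\}. \tag{2.3}$$

For a planting with finitely supported $D$, let $f[B]$ be the limit of $f$ on the system
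$$J^B=\Big(J_a+\sum D_a(T_1,\dots,T_{p_a})\,w_{T_1}\otimes\dots\otimes w_{T_{p_a}}\Big)_a ,$$
where $J$ and the seeds are Gaussian. Extend $f[B]$ to all plantings by continuity in $D$. Since $f(J^B)$ has the same depth as $f$, the next theorem computes $V$ recursively. At depth $0$ we simply have $f[B]=f(B)$.

**Theorem 2.2.** *For all observables $\phi(J,y)$ and $f(J)$, the limits below exist, and*
$$V(\mathsf F\phi)=\sup_{(B,y):\ \kappa(B)=0}\{\phi[B,y]-\kappa(B,y)\}, \tag{2.4}$$
$$V\Big(\max_{|\sigma_i|=1}\phi\Big)=\sup\{\phi[B,\sigma] : \kappa(B)=0,\ |\sigma_i|=1\}, \tag{2.5}$$
$$\lim_{N\to\infty}\frac1N\log\mathbb E\,e^{Nf(\mathbf J_N)}=\sup_B\{f[B]-\kappa(B)\}. \tag{2.6}$$

**Theorem 2.3.** *Let $\phi(J,\sigma)$ be an observable, where $\sigma$ is a tuple of spins, and let $\epsilon,L>0$. There are existential observables $f_1,\dots,f_r$ of $(J,\sigma)$ and a continuous function $\Phi$ such that, for large $N$,*
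$$\mathbb P\Big(\max_\sigma\big|\phi-\Phi(f_1,\dots,f_r)\big|(\mathbf J_N,\sigma)\ge\epsilon\Big)\le e^{-LN}.$$

**Corollary 2.4.** *If $\phi$ is given by a computable function in rule 1, then $V(\mathsf F\phi)$ and $V(\max_\sigma\phi)$ can be computed to any prescribed accuracy.*

**Remark.** By Bryc's lemma, (2.6) gives a large deviation principle at speed $N$ for any finite family of observables.

**Remark.** For a finite mixture, subtracting a penalty on the overlap matrix from the Hamiltonian turns (2.3) into a second expression for the limit in [17]. We do not reduce the suprema above to a Parisi form, and we obtain no rate of convergence.

### 2.3. Outline of the Paper

Section 3 sets up large deviations along an ultrafilter. Section 4 shows that $\kappa$ is a lower bound for the rate function, which is the first moment method. Sections 5 and 6 show that a system contains everything that the planting of its array contains. Section 7 deduces that existential observables determine all others. Section 8 proves that the first moment bound is sharp, and Section 9 combines these results.

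## 3. Large Deviations along an Ultrafilter

Fix a free ultrafilter on $\mathbb N$. Until Section 9, limits in $N$ are taken along it, and "most $N$" means all $N$ in some member of it. Let $\mathbb H$ be the Hilbert space of bounded sequences $y_N\in\mathbb R^N$ modulo null sequences. A system $M$ on $\mathbb H$ will always mean one given by a bounded sequence $(J_N)$. These systems form a Banach space that contains all Hilbert–Schmidt systems.

Put $f(M)=\lim f(J_N)$. The family of all these numbers is the *theory* of $M$. Theories carry the topology of pointwise convergence, which is determined by countably many observables. The diagonal argument shows that the theories with $\|M\|\le R$ form a compact set. It also gives *saturation*: if countably many closed conditions on observables of $(M,y)$ can be met approximately, finitely many at a time, by $y$ in a fixed ball, then some $y$ meets them all.

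We use Gaussian isoperimetry in the form
$$\mathbb P(\mathbf J_N\in\Omega)\ge e^{-N\delta}\quad\Longrightarrow\quad \mathbb P\big(\operatorname{dist}(\mathbf J_N,\Omega)>\sqrt{2\delta}+t\big)\le e^{-Nt^2/2}, \tag{3.1}$$
where the distance is Hilbert–Schmidt. We also use the standard bound $\mathbb P(\|\mathbf J_N\|>C+t)\le e^{-Nt^2/2}$.

Define the *rate* and the *entropy* by
$$\mathcal K(M)=-\inf_O\lim\frac1N\log\mathbb P(\mathbf J_N\in O),\qquad S_M(y)=\inf_O\lim\frac1N\log\nu_N\{y':(J_N,y')\in O\}.$$
Here $O$ ranges over neighbourhoods, defined by finitely many observables, of the theory of $M$ and of $(M,y)$ respectively. Covering compact sets by such neighbourhoods gives large deviation principles along the ultrafilter, with good rate functions $\mathcal K$ and $-S_M$. In particular,
$$\Lambda(f):=\lim\frac1N\log\mathbb Ee^{Nf}=\max_M\{f(M)-\mathcal K(M)\},\qquad \mathsf F\phi(M)=\max_y\{\phi(M,y)+S_M(y)\}. \tag{3.2}$$
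For a closed set $\Sigma$ of theories, let $S_M(\Sigma)$ be the maximum of $S_M(y)$ over $(M,y)\in\Sigma$.

**Lemma 3.1.** *We have*
$$\mathcal K(M,y)=\mathcal K(M)-S_M(y). \tag{3.3}$$
*Exactly one theory has rate zero.*

*Proof.* Choose observables $\phi_n\le0$ that vanish at the theory $\pi$ of $(M,y)$ and decrease to $-\infty$ at every other theory. By Fubini's theorem, $\Lambda(\phi_n)=\Lambda(\mathsf F\phi_n)$. By (3.2) and compactness of level sets, the left side tends to $-\mathcal K(M,y)$. Likewise $\mathsf F\phi_n(M')$ decreases to the entropy of $\pi$ in $M'$. This equals $S_M(y)$ if $M'$ has the theory of $M$, and $-\infty$ otherwise. So the right side tends to $S_M(y)-\mathcal K(M)$.

A theory of rate zero exists because $\Lambda(0)=0$. By (3.1), neighbourhoods of two such theories are at vanishing distance, so the theories coincide. ∎

A system $W$ of rate zero is called *typical*. By (3.3), $W$ has typical extensions $(W,z)$. Moreover, if $z_N$ is sampled from $\nu_N$, then every observable of $(W_N,z_N)$ converges in probability to its typical value.

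## 4. Upper Bound — The First Moment

Run the Gram–Schmidt rule on $\mathbf J_N$. In any orthonormal basis that starts with the vectors already found, each step reads one line of one tensor. Conditionally on the earlier steps, the entries not yet read are independent $N(0,1/N)$. Hence the free entries first read at step $i$ are $N(0,1/N)$, the pivot is $\chi_{N-i+1}/\sqrt N$, and the new vector is uniform in the orthogonal complement. All of these are independent.

The entries read in the first $n$ steps therefore satisfy a large deviation principle whose rate is the corresponding partial sum $I_n$ of (2.1). Up to the first vanishing pivot, they are continuous functions of inner products of terms. Consequently
$$\mathcal K(M)\ge I(M). \tag{4.1}$$

In particular, a typical $W$ has the free array. The vectors $w_T(W)$ are orthonormal, and we identify $\ell^2(\text{trees})$ with their closed span $\mathbb A(W)\subset\mathbb H$. For a planting $B=E+D$, take $W$ typical for the signature with seeds, and set $W^B=W+D$ with the seeds deleted. Its theory does not depend on the choice of $W$, and it restricts to $B$ on the invariant subspace $\mathbb A(W)$.

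An array $\alpha$ with $I(\alpha)<\infty$ is itself a planting, because $x^2-1-\log x^2\ge(x-1)^2$. The system $W^\alpha$ has array $\alpha$.

**Lemma 4.1.** *If $I(\alpha)<\infty$, then $\mathcal K(W^\alpha)=I(\alpha)$. If $M$ has array $\alpha$ and $\mathcal K(M)\le I(\alpha)+\delta$, then*
$$|f(M)-f(W^\alpha)|\le\omega(\sqrt{2\delta}). \tag{4.2}$$
*Here $\omega$ is a modulus of continuity of $f$ on the ball of radius $R+\sqrt{2\delta}+1$, and $R$ is the norm of those tensors of $M$ on which $f$ depends.*

*Proof.* Fix $n$ with $I_n(\alpha)\ge I(\alpha)-\epsilon$. Let $\Omega$ be the event that $f$, the relevant norm, and the first $n$ steps are all very close to their values for $M$. It has probability at least $e^{-N(I(\alpha)+\delta+o(1))}$. The condition on the first $n$ steps alone has probability at most $e^{-N(I(\alpha)-2\epsilon)}$. So for some outcome of these steps close to $\alpha$, the conditional probability of $\Omega$ is at least $e^{-N(\delta+3\epsilon)}$.

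The conditional law is Gaussian on an affine subspace. By (3.1), a sample from it lies within $\sqrt{2\delta+8\epsilon}$ of $\Omega$ with high probability. Up to a rotation, such a sample is obtained from $\mathbf J_N$ by overwriting the entries read in the first $n$ steps. Hence $f$ is close to $f(W^{\alpha_n})$ on it, where $\alpha_n$ agrees with $\alpha$ in the first $n$ steps and with $E$ afterwards. Let $\epsilon\to0$ and $n\to\infty$ to get (4.2).

By the large deviation principle for the first $n$ steps and compactness, some theory with array $\alpha$ has rate $I(\alpha)$. By (4.2) with $\delta=0$, it is the theory of $W^\alpha$. ∎

**Lemma 4.2.** *For every planting, $\mathcal K(W^B)\ge\kappa(B)$.*

*Proof.* Fix $g,m,\eta,z$ as in (2.2). Sample $(g_N,z_N)$ from $\nu_N$, evaluate the terms $m$ on $(W_N,g_N)$, and put $y_N=m_N+\eta z_N$. The observables of $(W^B_N,g_N,y_N)$ converge in probability to those of $(W^B,g,m+\eta z)$. The normalized logarithm of the density of $(g_N,y_N)$ with respect to $\nu_N$ is
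$$-l\log\eta-\tfrac12|z_N|^2+\tfrac12|y_N|^2,$$
which converges in probability to $h(m,\eta)$. Thus $S_{W^B}(g,m+\eta z)\ge-h(m,\eta)$. By (4.1) and (3.3),
$$I(B,g,m+\eta z)\le\mathcal K(W^B)+h(m,\eta). \qquad ∎$$

## 5. Uniform Concentration and Its Consequences

For a $k$-tuple $y$, let $Y_M(y)$ be the list consisting of $y$ and of all vectors obtained by inserting entries of $y$ in all but one slot of a tensor of $M$. Write $\Gamma$ for the Gram matrix of a list. We say that $M$ *realizes* $G$ if $G=\Gamma(Y_M(y))$ for some $y$.

Write $M\preceq M'$ if $f(M)\le f(M')$ for every existential $f$. By saturation, this holds exactly when $M'$ realizes every matrix that $M$ realizes. Indeed, one can append any finite list of terms to $y$, and the relations defining these terms can be read from the Gram matrix. If $M\preceq M'$, then $\|M\|\le\|M'\|$, and the two systems have the same inner products of terms.

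An *existential condition* is an intersection of sets $\{f\ge c\}$ with $f$ existential. Examples are $\{M':M'\succeq M\}$ and the set of systems with prescribed inner products of terms.

Let $M^\circ$ consist of the tensors of $M$ of order at least two. Call $M$ *regular* if, for every finite orthonormal frame $u$ in $\mathbb H$ and every $\epsilon>0$, there are a typical system $(W,u')$ and a system $D$ of finite rank with
$$\|M^\circ-W-D\|\le\epsilon,\qquad|u-u'|\le\epsilon.$$
Regularity is preserved by appending or deleting vectors, and by adding Hilbert–Schmidt systems.

**Lemma 5.1.** *Every theory of finite rate is the theory of a regular system.*

*Proof.* Fix $k$, $\epsilon$ and a number $L$ larger than the rate. Choose invariant sets $\Omega_N$ of pairs $(J^\circ,u')$, with probability tending to one, such that every sequence taken from them is typical. For an orthonormal $k$-frame $u$, consider the set of $J^\circ$ such that $(J^\circ,u')\in\Omega_N$ for some $u'$ within $\epsilon/2$ of $u$. Its probability does not depend on $u$, and averaging over $u$ shows that it tends to one.

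Apply (3.1) and a union bound over an $\epsilon/2$-net of frames. With probability at least $1-e^{-LN}$, the system $\mathbf J_N^\circ$ is within distance $R=R(k,\epsilon,L)$ of all these sets. A tensor with $|D|\le R$ is within $\epsilon$ in the norm $\|\cdot\|$ of a sum of at most $R^2/\epsilon^2$ bounded tensors of rank one. To see this, repeatedly subtract the best rank one approximation, as in [9].

For most $N$, any finitely many of these good events meet any given neighbourhood of the theory. A diagonal choice gives a regular system. ∎

From now on we represent theories of finite rate by regular systems. In particular, $W$ and $W^B$ are regular.

Fix $0\le j\le k$, and write $x$ for the first $j$ entries of a $k$-tuple $y$. Let $\bar Y$ be a list in $\mathbb H$ of the same length as $Y_M(y)$. Let $\bar y$ be its first $k$ entries, and put $\bar w=\bar Y-Y_M(\bar y)$. For a matrix $Q$ and unit vectors $v_1,\dots,v_r$, set
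$$Z=Y_M(y)-\bar Y,\qquad \Delta=|\Gamma(Z)-Q|+\sum_{i,i'}|\langle Z_i,v_{i'}\rangle|,$$
$$s_M(\bar Y,Q)=\inf_{\epsilon,r,v}\ \lim\frac1N\log\nu_N\{x:\Delta<\epsilon\text{ for some }y\text{ extending }x\}.$$
For $j=0$ this number is $0$ or $-\infty$.

**Lemma 5.2.** *For regular $M$ of a given signature, $s_M(\bar Y,Q)$ depends only on $Q$ and $\Gamma(\bar y,\bar w)$.*

*Proof.* Write $(\bar y,\bar w)=uU$, where $u$ is an orthonormal frame and $U$ is a matrix determined by $\Gamma(\bar y,\bar w)$. Since $Z=Y_M(y)-Y_M(\bar y)-\bar w$, we may regard $s$ as a function of $(M^\circ,u)$. It has two properties.

First, it is the infimum over $r$ and $\beta$ of the observables $\min_v\mathsf F\max(-\beta\min(1,\Delta))$, where the maximum is over the remaining entries of $y$ in a large ball. So it is an upper semicontinuous function of the theory.

Second, it is unchanged when a system $D$ of finite rank is added to $M^\circ$. Indeed, include the vectors of $D$ among the $v_i$. Then $y-\bar y$ is nearly orthogonal to them, so $D$ changes $Z$ by $O(\epsilon)$.

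Let $s_0$ be the value on a typical system. Take $W_n,u'_n,D_n$ from the definition of regularity, with $\epsilon\to0$. The theories of $(M^\circ-D_n,u)$ converge to the typical one, so $s(M^\circ,u)\le s_0$. The systems $(W_n+D_n,u_n')$ converge to $(M^\circ,u)$, so $s_0\le s(M^\circ,u)$. ∎

**Corollary 5.3.** *Let $M\preceq M'$ be regular. Then $\mathsf Ff(M)\le\mathsf Ff(M')$ for every existential $f$, and $S_M(\Sigma)\le S_{M'}(\Sigma)$ for every existential condition $\Sigma$.*

*Proof.* Restrict $x$ to a large ball and introduce a penalized variable for each subterm. We may then assume that $f(J,x)=\max_{|w_i|\le R}\Theta(\Gamma(Y_J(x,w)))$. We claim that
$$\mathsf Ff(M)=\sup_{\bar Y,Q}\big\{\Theta(Q+\Gamma(\bar Y))+s_M(\bar Y,Q)\big\}, \tag{5.1}$$
where the diagonal entries of $Q+\Gamma(\bar Y)$ that belong to $w$ are at most $R^2$.

The lower bound follows by including the entries of $\bar Y$ among the $v_i$, after normalization. For the upper bound, the pairs $(Y,\Gamma(Y))$ lie in a set that is compact for the product of the weak and Euclidean topologies. The conditions $\Delta<\epsilon$ define neighbourhoods of $(\bar Y,Q+\Gamma(\bar Y))$ in this topology. Take a finite subcover. For most $N$ it also covers all configurations in dimension $N$, since a sequence of uncovered configurations would give an uncovered point of $\mathbb H$. Summing over the subcover proves (5.1).

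Given $\bar Y$, choose $(\bar y',\bar w')$ with $\Gamma(Y_{M'}(\bar y',\bar w'))=\Gamma(Y_M(\bar y,\bar w))$. By Lemma 5.2, the list $Y_{M'}(\bar y')+\bar w'$ gives the same value in (5.1) for $M'$. This proves the first claim.

If $\Sigma=\bigcap_i\{f_i\ge c_i\}$, then $S_M(\Sigma)$ is the infimum of $\mathsf Ff(M)$ over the existential observables $f=n\min_{i\le n}\min(0,f_i-c_i)$. The second claim follows. ∎

A *center* of $G$ in $M$ is a point in the weak closure of $\{Y_M(y):\Gamma(Y_M(y))=G\}$. By saturation, $\bar Y$ is a center exactly when $s_M(\bar Y,G-\Gamma(\bar Y))=0$ for $j=0$. Lemma 5.2 therefore lets us move centers.

**Corollary 5.4.** *Let $\bar Y$ be a center of $G$ in a regular system. Put $Q=G-\Gamma(\bar Y)$ and write $(\bar y,\bar w)=uU$, with $u$ an orthonormal $l$-frame. For any orthonormal $l$-frame $u'$ in any regular $M'$ of the same signature, put $(\bar y',\bar w')=u'U$ and $\bar Y(u')=Y_{M'}(\bar y')+\bar w'$. Then $\bar Y(u')$ is a center of $Q+\Gamma(\bar Y(u'))$ in $M'$.*

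Note that $\Gamma(\bar Y(u'))$ is a fixed continuous function of $\Gamma(Y_{M'}(u'))$.

## 6. Stable Vectors and Message Passing

We now show that a Gaussian system singles out no directions other than its terms.

**Lemma 6.1.** *Let $P(J)$ be positive semidefinite $N\times N$ matrices of bounded trace. Suppose that $P$ is rotation equivariant, and uniformly continuous from $\|\cdot\|$ to $|\cdot|$ on bounded sets, uniformly in $N$. For every $\epsilon>0$ there is $n_0$ such that the projection $\Pi$ onto the monomials with at most $n_0$ vertices satisfies*
$$\limsup_N\mathbb E\,|(1-\Pi)P(\mathbf J_N)(1-\Pi)|\le\epsilon.$$

*Proof.* Write $J=\mathbf J_N$. Running the Ornstein–Uhlenbeck process for a short time changes $J$ little in the norm $\|\cdot\|$, and hence changes $P$ little in $L^2$. So the Hermite components of $P$ of degree above some $n_0$ have total norm at most $\epsilon$. It remains to treat one degree $n\le n_0$. The degree zero component is a multiple of the identity with bounded trace, so it is negligible.

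Write $J=n^{-1/2}(J^1+\dots+J^n)$ with independent copies $J^i$. Let $P'$ be the part of $P$ that is linear in each $J^i$. The degree $n$ component of $P$ equals $(n^n/n!)\,\mathbb E[P'\mid J]$.

By the first fundamental theorem of invariant theory for $O(N)$, we have $P'=\sum_Gc_GP_G$. Here $G$ is a network with one tensor from each $J^i$, whose slots and two open legs are joined by a perfect matching. The matrix $P_G$ is its contraction, normalized by $\mathbb E|P_G|^2=1$. Distinct networks have inner product $O(1/N)$. Therefore $c_G=\mathbb E\langle P,P_G\rangle+o(1)$, and these coefficients are bounded.

We need one estimate. Let $X$ be a normalized network of $n$ independent Gaussian tensors, with two open legs in the same connected component. Let $X_1$ be its flattening along one of these legs. Then
$$\mathbb E\operatorname{tr}(X_1X_1^{\mathsf T})^2\le3^n/N,\qquad\text{and hence}\qquad\mathbb E\|X\|\to0. \tag{6.1}$$
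Indeed, Wick's formula assigns one of the three pairings of four copies to each vertex. An edge contributes $N^2$ if the pairings at its ends agree, and $N$ otherwise. The two legs carry different pairings, so some edge between them contributes only $N$.

*Case 1: the legs of $G$ lie in one component.* Since $P$ has bounded trace, (6.1) gives $c_G\to0$.

In the remaining cases $P_G=\zeta\,v\otimes v'$, where the scalar $\zeta$ and the vectors $v,v'$ are independent and normalized.

*Case 2: the component of a leg contains a cycle.* Say that this is the component of $v$, and let $X$ be the tensor at a vertex of the cycle. Then $v=AX$, where the linear map $A$ is independent of $X$. For a Gaussian vector $z$, the tensor $A^{\mathsf T}z$ is a normalized network, and the cycle joins two of its open legs. So $\mathbb E\|A^{\mathsf T}z\|\to0$.

Fix $\tau>0$. With $X'$ an independent copy of $X$, replace $X$ by
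$$\tilde X=e^{-\tau A^{\mathsf T}A}X+(1-e^{-2\tau A^{\mathsf T}A})^{1/2}X'.$$
This preserves the joint law of all the tensors. Given $A$, the covariance of $\tilde X-X$ is at most $2\tau$ times that of $A^{\mathsf T}z$. Hence $\mathbb E\|\tilde X-X\|\to0$, and
$$\mathbb E\langle P(J),P_G\rangle=\mathbb E\langle P(\tilde J),\tilde P_G\rangle=\mathbb E\langle P(J),\tilde P_G\rangle+o(1).$$
Averaging over $X'$ replaces $A\tilde X$ by $Ae^{-\tau A^{\mathsf T}A}X$. The map $A$ has at most $N$ singular values $a_i$, so this vector has mean square $N^{-1}\sum a_i^2e^{-2\tau a_i^2}\le1/\tau$. As $\tau$ is arbitrary, $c_G\to0$.

*Case 3: both components are trees.* Rotate $(J^1,\dots,J^n)$ into $(J,J')$, where $J'$ consists of $n-1$ copies independent of $J$. Then $v$ is a combination of the terms $w_T(J,J')$ with at most $n$ vertices. Let a tilde denote resampling of $J'$.

By Section 4, the terms $w_T$ of $(J,J',\tilde J')$ are asymptotically orthonormal. The only trees shared by $v$ and $\tilde v$ are those that use $J$ alone, and these lie in the range of $\Pi$. Thus $\langle(1-\Pi)v,(1-\Pi)\tilde v\rangle\to0$ in probability. All moments are bounded by hypercontractivity, so
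$$\mathbb E\big|(1-\Pi)\mathbb E[P_G\mid J]\big|^2=\mathbb E\,\zeta\tilde\zeta\,\langle v',\tilde v'\rangle\,\langle(1-\Pi)v,(1-\Pi)\tilde v\rangle\to0. \qquad ∎$$

**Corollary 6.2.** *Every matrix $G$ realized by $W^B$ has a center with all entries in $\mathbb A(W)$.*

*Proof.* Let $B'$ be a finitely supported approximation of $B$. For a list $Y$ in a fixed large ball of radius $R$, with first entries $y$, put
$$\psi(J,Y)=\min\big(1,\ |Y-Y_{J^{B'}}(y)|+|\Gamma(Y)-G|\big).$$
For a probability measure $\mu$ on this ball, let $P_\mu=\int\sum_iY_i\otimes Y_i\,d\mu$. Choose $\mu$ to minimize $|P_\mu|^2+\beta\int\psi\,d\mu$. Strong convexity shows that $P(J)=P_\mu$ is unique and satisfies
$$|P(J)-P(J')|^2\le\beta\sup_Y|\psi(J,Y)-\psi(J',Y)|.$$
So Lemma 6.1 applies. Comparison with a point mass gives $\int\psi\,d\mu\le\min\psi+R^4/\beta$. Hence, for all unit vectors $v_1,\dots,v_r$,
$$\min_Y\Big(\psi+\sum_{i,i'}\langle Y_i,(1-\Pi)v_{i'}\rangle^2\Big)\le\min\psi+R^4/\beta+r\,|(1-\Pi)P(1-\Pi)|.$$

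Replace $\Pi$ on the left by the finite sum $\sum w_T\otimes w_T$, at a vanishing cost, and maximize over $v$. This gives an inequality between observables, with last term $3r\epsilon$, that holds with probability at least $1/2$. It therefore holds for $W$.

Now take $v_1,\dots,v_r\perp\mathbb A(W)$, and let $\epsilon\to0$, $\beta\to\infty$ and $B'\to B$, in this order. By saturation, $G$ has a realization orthogonal to $v_1,\dots,v_r$. Weak compactness gives a center orthogonal to all of $\mathbb A(W)^\perp$. ∎

**Proposition 6.3.** *If $M$ is regular with array $\alpha$ and $I(\alpha)<\infty$, then $W^\alpha\preceq M$.*

*Proof.* Matching the two Gram–Schmidt bases gives an isometry from $\mathbb A(W)$ into $\mathbb H$ that carries contractions of $W^\alpha$ to contractions of $M$. Let $W^\alpha$ realize $G$, and take a center in $\mathbb A(W)$. Its frame $u$ lies in $\mathbb A(W)$. Corollary 5.4, applied to the image of $u$, shows that $M$ realizes $G$. ∎

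## 7. Reduction to Constrained Ground States

Put $\mathcal K_*(M)=\inf\{\mathcal K(M'):M'\succeq M\}$. When this is finite it is attained, and we call a system that attains it a *minimizer above* $M$.

**Lemma 7.1.** *Let $M$ be regular, and let $M^*$ be a minimizer above $M$. There are plantings $B_n$ such that $W^{B_n}\preceq M$, $\mathcal K(W^{B_n})\le\mathcal K(M^*)$, and the theories of $W^{B_n}$ converge to that of $M^*$. In particular, $M^*\preceq M$.*

*Proof.* Take a dense sequence of matrices realized by $M$. A ball of fixed radius has $\nu_N$-measure at least $e^{-CN}$. So there is a tuple $x$ with $S_M(x)>-\infty$ whose subtuples realize the first $n$ of these matrices to within $1/n$.

Let $\Sigma$ be the condition of having the same inner products of terms as $(M,x)$. By Corollary 5.3, $S_{M^*}(\Sigma)>-\infty$. If $x^*$ attains this entropy, then
$$\mathcal K(M^*,x^*)=\mathcal K(M^*)-S_{M^*}(\Sigma)<\infty.$$
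By (4.1), the common array $\alpha$ of $(M,x)$ and $(M^*,x^*)$ has $I(\alpha)<\infty$.

Write $W^\alpha=(M_n,x_n)$, so that $M_n$ has the form $W^{B_n}$. Proposition 6.3 gives $M_n\preceq M\preceq M^*$. By Lemma 4.1, (3.3) and Corollary 5.3,
$$I(\alpha)=\mathcal K(M_n)-S_{M_n}(x_n)\ge\mathcal K(M_n)-S_{M^*}(\Sigma).$$
Subtracting the two displays gives
$$0\le\mathcal K(M^*,x^*)-I(\alpha)\le\mathcal K(M^*)-\mathcal K(M_n). \tag{7.1}$$
Every limit point of the theories of $M_n$ lies above $M$, so $\liminf\mathcal K(M_n)\ge\mathcal K(M^*)$. Thus the middle term of (7.1) tends to zero. By (4.2), $f(M_n)\to f(M^*)$ for every observable $f$. ∎

**Proposition 7.2.** *If $M,M'$ are regular, $M\preceq M'\preceq M$ and $\mathcal K_*(M)<\infty$, then $M$ and $M'$ have the same theory. Consequently $\mathcal K=\mathcal K_*$ on regular systems, and $\mathcal K$ is increasing for $\preceq$.*

*Proof.* We use induction on the depth, for all signatures at once. Depth $0$ is clear. For the inductive step it suffices to show that $\mathsf F\phi(M')\ge\mathsf F\phi(M)$, where the claim is known for $\phi$.

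Let $y$ attain $\mathsf F\phi(M)$ in (3.2). Let $\Sigma$ be the condition of lying above $(M,y)$, and put $s=S_M(\Sigma)\ge S_M(y)$. By Corollary 5.3 there is $y'$ with $(M',y')\succeq(M,y)$ and $S_{M'}(y')=s$.

Let $M^*$ be a minimizer above $M'$. By Corollary 5.3 again, it has a tuple $y^*$ with $(M^*,y^*)\succeq(M',y')$ and $S_{M^*}(y^*)\ge s$. By (3.3),
$$\mathcal K_*(M,y)\le\mathcal K_*(M',y')\le\mathcal K_*(M)-s. \tag{7.2}$$
Conversely, let $(M_1,y_1)$ be a minimizer above $(M,y)$. Lemma 7.1 gives $M_1\preceq M$, so $S_{M_1}(y_1)\le s$. Therefore
$$\mathcal K_*(M,y)=\mathcal K(M_1)-S_{M_1}(y_1)\ge\mathcal K_*(M)-s.$$

So equality holds throughout (7.2), and a minimizer above $(M',y')$ is also a minimizer above $(M,y)$. By Lemma 7.1, $(M',y')\preceq(M,y)$. The induction hypothesis now gives
$$\mathsf F\phi(M')\ge\phi(M',y')+s=\phi(M,y)+s\ge\mathsf F\phi(M).$$
The last assertion follows by taking $M'$ to be a minimizer above $M$. ∎

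A particular configuration may have infinite rate. The next statement covers this case.

**Corollary 7.3.** *Let $M,M'$ be regular and of finite rate. If $(M,y)\preceq(M',y')\preceq(M,y)$, then these two systems have the same theory.*

*Proof.* Fix $\eta>0$. Choose $x_0$ with $|x_0-y|\le\eta$ and $s=S_{(M,y)}(x_0)>-\infty$. Apply Corollary 5.3 to the condition that $x$ is within $\eta$ of the appended tuple and $(J,x)\succeq(M,x_0)$. We get $x_1$ within $\eta$ of $y'$, with $(M',x_1)\succeq(M,x_0)$ and $S_{(M',y')}(x_1)\ge s$. Continuing alternately gives
$$(M,x_0)\preceq(M',x_1)\preceq(M,x_2)\preceq\cdots.$$
By (3.3), the rates along this chain are bounded. All existential observables converge along it, so Proposition 7.2 shows that the theories have only one limit point. Thus $|\phi(M,y)-\phi(M',y')|\le2\omega(\eta)$, where $\omega$ is a modulus of continuity of $\phi$. Let $\eta\to0$. ∎

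## 8. Sharpness of the Upper Bound

**Proposition 8.1.** *For every planting, $\mathcal K(W^B)=\kappa(B)$.*

The idea is to find an isolated vector whose presence already accounts for the rate. Its random perturbations then occupy essentially all the volume of their kind, so Markov's inequality loses nothing.

*Proof.* Put $M=W^B$ and fix $K_0<\mathcal K(M)$. By Lemma 4.2, it suffices to show that $\kappa(B)\ge K_0$. By Proposition 7.2, no theory in the compact set $\{\mathcal K\le K_0\}$ lies above $M$. Hence there are a matrix $G_0$ realized by $M$ and $\delta>0$ such that
$$\text{every system realizing a matrix within }\delta\text{ of }G_0\text{ has rate larger than }K_0. \tag{8.1}$$

*Step 1: an isolated frame.* Let $g$ be a tuple of new seeds, one for each entry of $Y_M(y)$. Consider the convex function
$$\chi(t)=\max_y\big\{-|\Gamma(Y_M(y))-G_0|^2+t\langle g,Y_M(y)\rangle\big\}.$$
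Fix $t>0$ so small that a maximizer $y$ has $|\Gamma(Y_M(y))-G_0|<\delta/2$. Put $M'=(M,g)$ and $G=\Gamma(Y_{M'}(y))$. The expression in braces is a polynomial $\Theta(G)$.

The centers of $G$ in $M'$ form a weakly compact set. Those of minimal norm form a norm compact set, because weak convergence together with convergence of norms implies norm convergence. Take one of them and use the notation of Corollary 5.4, with $U$ of rank $l$. Put
$$G_1=\Gamma(Y_{M'}(u)),\qquad X=\{u':\Gamma(Y_{M'}(u'))=G_1\}.$$
The map $u'\mapsto\bar Y(u')$ sends $X$ into the centers of minimal norm. It has a Lipschitz inverse, since $\bar Y$ determines $(\bar y,\bar w)=u'U$. Hence $X$ is norm compact.

By Corollary 6.2, $G_1$ has a center in $\mathbb A(W,g)$. Since $X$ is compact, this center comes from a point of $X$. So we may assume that $u$ lies in $\mathbb A(W,g)$.

If $l=0$, Corollary 5.4 shows that the planting of the array of $M'$ realizes $G$, provided that $I(M')<\infty$. Then (8.1) and Lemma 4.1 give $\kappa(B)\ge I(M')>K_0$. We now assume that $l\ge1$.

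*Step 2: the Hessian has few small eigenvalues.* For an orthonormal frame $u'$, put $\Psi(u')=\Theta(Q+\Gamma(\bar Y(u')))$. Let $g'$ be a second tuple of new seeds. The system $(W,(tg+sg')/\sqrt{t^2+s^2})$ is typical, so Corollary 5.4 gives, for small $s$,
$$\Psi(u')+s\langle g',\bar Y(u')\rangle\le\chi(\sqrt{t^2+s^2})\le\Psi(u)+C_0s^2. \tag{8.2}$$
Here $g'$ is paired with the entries that come from $Y_M$.

Extend $\Psi$ and $\bar Y$ to nearby tuples by composing with the polar map $u'\mapsto u'\Gamma(u')^{-1/2}$. After a cutoff, $\Psi$ is a smooth function of $\Gamma(Y(u'))$. It is then defined in every system of this signature. Its first three derivatives are bounded on bounded sets, uniformly in the dimension.

Taking $s=0$ in (8.2) gives $\nabla\Psi(u)=0$. Let $H=\nabla^2\Psi(u)$, and let $A$ be the derivative of $\bar Y$ at $u$. Let $\rho$ be the limit of the spectral measures of the $lN\times lN$ matrices representing $H$, each eigenvalue having mass $1/N$.

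We have $g'\perp\bar Y(u)$. Substitute $u'=u+sv$ in (8.2), divide by $s^2$ and let $s\to0$. This gives
$$\tfrac12\langle v,Hv\rangle+\langle A^{\mathsf T}g',v\rangle\le C_0\qquad\text{for all }v\in\mathbb H^l.$$
Take a continuous $\zeta$ with $1_{[-\lambda,\lambda]}\le\zeta\le1_{[-2\lambda,2\lambda]}$, and put $v=\zeta(H)A^{\mathsf T}g'/(2\lambda)$. Then
$$\langle A^{\mathsf T}g',\zeta(H)A^{\mathsf T}g'\rangle\le4C_0\lambda.$$
The left side can be evaluated by sampling $g'$, so it equals $\lim N^{-1}\operatorname{tr}(\zeta(H)A^{\mathsf T}A)$. The inverse of $\bar Y$ is Lipschitz, so $A$ is bounded below on the tuples orthogonal to $u$, a subspace of bounded codimension. Therefore
$$\rho([-\lambda,\lambda])\le C\lambda\qquad\text{for all }\lambda>0. \tag{8.3}$$

*Step 3: a Newton step.* Fix a small $\theta>0$. Below, $C$ does not depend on $\theta$ or $\eta$.

By saturation and compactness of $X$, there is $\delta_1\in(0,1)$ such that every $u'$ with $|\Gamma(Y_{M'}(u'))-G_1|\le\delta_1$ is within $\theta/4$ of $X$. Hence
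$$\text{these }u'\text{ contain no }\theta\text{-separated set of more than }n_0\text{ points}, \tag{8.4}$$
for some finite $n_0$. This property passes to every system below $M'$.

By (8.3), there is a polynomial $q$ with $\int(1-xq(x))^2d\rho\le\theta^4$. For an $l$-tuple $y$, put
$$\hat y=y-q(\nabla^2\Psi(y))\nabla\Psi(y).$$
Take a small $\eta\le\theta^2$, a finitely supported $m$ with $|m-u|\le\eta^2$, and new seeds $z$. Put $y_0=m+\eta z$. By Taylor's formula,
$$\hat y_0-u=\eta(1-q(H)H)z+O_\theta(\eta^2),$$
so $|\hat y_0-u|\le2\theta^2\eta$ for small $\eta$. It follows that $y=y_0$ has the following properties.

1. $|\nabla\Psi(\hat y)|<C\theta^2\eta$ and $|y-\hat y|<(\sqrt l+C\theta^2)\eta$.
2. $|\Gamma(Y(\hat y))-G_1|<\delta_1/2$ and $|y|^2>|m|^2+l\eta^2-\theta$.
3. For every $\lambda\ge\eta$, the Hessian $\nabla^2\Psi(\hat y)$ has at most $CN\lambda$ eigenvalues in $[-\lambda,\lambda]$.

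We may assume that $I(M',y_0)<\infty$, since otherwise $\kappa(B)=\infty$. Let $(M^*,y^*)$ be the system $W^\alpha$, where $\alpha$ is the array of $(M',y_0)$. By Proposition 6.3, it lies below $(M',y_0)$.

Properties 1 and 2 are open conditions on inner products of terms, so they hold on a neighbourhood of the theory of $(M^*,y^*)$. The same is true of property 3, after enlarging $C$. Indeed, it need only be tested at finitely many dyadic scales, using normalized traces of polynomials $r(\nabla^2\Psi(\hat y))$. Such a trace is the limit as $s\to0$ of $s^{-1}\mathsf F(s\phi)$, where $\phi$ is a truncation of $\langle z,r(\nabla^2\Psi(\hat y))z\rangle$. It is therefore an observable. Corollary 5.3, applied with both signs of $s$, shows that it takes the same value on $(M^*,y^*)$ and on $(M',y_0)$.

The polar normalization of $y^*$ realizes a matrix within $O(\eta)$ of $G_1$. By Corollary 5.4, $M^*$ realizes a matrix within $O(\eta)$ of $G$. For small $\eta$, (8.1) gives $\mathcal K(M^*)>K_0$. Thus Lemma 4.1 and (3.3) yield
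$$I(M',y_0)=\mathcal K(M^*)-S_{M^*}(y^*)>K_0-S_{M^*}(y^*). \tag{8.5}$$

*Step 4: counting.* Let $\mathcal Y_N$ be the set of tuples with properties 1–3 in the $N$-dimensional representative of $M^*$. Let $\hat{\mathcal Y}_N$ be its image under $y\mapsto\hat y$. By (8.4), for most $N$ the set $\hat{\mathcal Y}_N$ is covered by $n_0$ balls of radius $2\theta$ centered in it.

Suppose that $a,b\in\hat{\mathcal Y}_N$ and $|a-b|\le r$, where $\theta\eta\le r\le2\theta$. Property 1 and Taylor's formula give
$$|\nabla^2\Psi(a)(b-a)|\le C(r^2+\theta^2\eta).$$
Put $\lambda_r=16C(r+\theta^2\eta/r)\ge\eta$. Then $b-a$ is within $r/16$ of the span of the eigenvectors of $\nabla^2\Psi(a)$ with eigenvalue in $[-\lambda_r,\lambda_r]$. By property 3, this span has dimension at most $CN\lambda_r$. Hence the part of $\hat{\mathcal Y}_N$ within $r$ of $a$ is covered by $e^{CN\lambda_r}$ balls of radius $r/2$ centered in $\hat{\mathcal Y}_N$.

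The sum of $\lambda_r$ over dyadic $r$ between $\theta\eta$ and $2\theta$ is at most $C\theta$. So $\hat{\mathcal Y}_N$ is covered by $n_0e^{CN\theta}$ balls of radius $\theta\eta$. By property 1, $\mathcal Y_N$ is covered by the same number of balls of radius $(\sqrt l+C\theta)\eta$.

A ball of radius $R\sqrt l$ in $\mathbb R^{lN}$ has volume at most $(2\pi eR^2/N)^{lN/2}$. Property 2 bounds the density of $\nu_N$ on $\mathcal Y_N$. Together these give
$$S_{M^*}(y^*)\le\tfrac l2(1+\log\eta^2)-\tfrac12(|m|^2+l\eta^2)+C\theta=-h(m,\eta)+C\theta.$$
By (8.5), we conclude that
$$\kappa(B)\ge I(B,g,m+\eta z)-h(m,\eta)\ge K_0-C\theta.$$
Let $\theta\to0$. ∎

## 9. Lower Bound — Proofs of the Main Results

*Proof of Theorem 2.2.* We first work along the ultrafilter, reading $V(f)$ as $f(W)$ and $f[B]$ as $f(W^B)$. By (3.2) and (3.3),
$$\mathsf F\phi(W)=\max_y\{\phi(W,y)-\mathcal K(W,y)\}. \tag{9.1}$$
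If $\kappa(B)=0$, then $W^B$ is typical by Proposition 8.1. This gives the lower bounds in (2.4) and (2.5).

For the upper bound in (2.4), let $y$ attain the maximum in (9.1). By Lemma 7.1 and Proposition 7.2, the theory of $(W,y)$ is a limit of plantings $(B_n,y_n)$ that lie below it. Monotonicity of $\mathcal K$ and Proposition 8.1 give $\kappa(B_n)=0$ and $\kappa(B_n,y_n)\le\mathcal K(W,y)$, as required.

For (2.5), apply the same approximation to a tuple of finite entropy close to a maximizer, and then normalize its entries. For (2.6), apply it to a maximizer in (3.2).

The functional $\kappa$ does not involve the ultrafilter, and neither do the typical values at depth $0$. By (2.4) and induction on the depth, no typical value depends on the ultrafilter. Hence the medians of $f(\mathbf J_N)$ converge along the full sequence, and so does the left side of (2.6). By (3.1) and uniform continuity, deviations from the median are exponentially unlikely. The Borel–Cantelli lemma gives almost sure convergence. ∎

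*Proof of Theorem 2.1.* The annealed formula follows from (3.2), (4.1) and Lemma 4.1.

Now let $(M,y)$ be any regular system with $M$ typical and $I(M,y)<\infty$. Let $(B',y')$ be the planting given by its array. It has the same value of $\phi$, and its rate equals $I(M,y)$ by Lemma 4.1. By Propositions 6.3, 7.2 and 8.1, $\kappa(B')=0$.

Applying this to a maximizer in (9.1) and using (4.1) gives the upper bound in (2.3). Applying it to $(W^B,y)$ with $\kappa(B)=0$ and using (2.4) gives the lower bound. ∎

*Proof of Theorem 2.3.* The theories of the systems $(M,\sigma)$ with $\mathcal K(M)\le L+1$ and $|\sigma_i|=1$ form a compact set. Each has a representative with $M$ regular. By Corollary 7.3, existential observables separate the points of this set. The Stone–Weierstrass theorem gives $f_1,\dots,f_r$ and $\Phi$ such that the observable
$$u=\max_\sigma|\phi-\Phi(f_1,\dots,f_r)|$$
is at most $\epsilon/2$ on $\{\mathcal K\le L+1\}$. Put $f=(L+1)\min(1,(2u/\epsilon-1)_+)$. By (3.2), $\Lambda(f)\le0$. By (2.6), this limit holds along the full sequence, and Markov's inequality finishes the proof. ∎

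*Proof of Corollary 2.4.* The proof of Theorem 2.1 shows that (2.3) may be restricted to plantings $(B_\alpha,y_\alpha)$ given by arrays $\alpha$. Only arrays with $I(\alpha)\le2\sup|\phi|$ matter, and these lie in a product of computable compact intervals.

Inner products of terms are polynomials in finitely many entries of $\alpha$. By lower semicontinuity, rational $m$ and $\eta$ suffice in (2.2). Truncating the sums (2.1), we can therefore write $\kappa(B_\alpha)$ as an increasing limit of nonnegative computable continuous functions $\kappa_n$ of finitely many entries. By compactness, the computable numbers $\max_\alpha(\phi-I_n-n\kappa_n)$ decrease to $V(\mathsf F\phi)$. This gives convergent upper bounds for every such $\phi$.

For lower bounds, let $\alpha$ be rational and differ from $E$ in finitely many entries. Write $M=W^{B_\alpha}$, and let $\Sigma_\alpha$ be the condition of having array $\alpha$. By (3.3), (4.1) and Lemma 4.1,
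$$\mathcal K(M)=I(\alpha)+S_M(\Sigma_\alpha). \tag{9.2}$$
The last term is the infimum of a computable sequence of limits $V(\mathsf F\phi')$, with $\phi'$ as in rule 1. So the first part of the proof gives convergent upper bounds for $\mathcal K(M)$. By (3.1) and (3.2),
$$V(\mathsf F\phi)\ge\mathsf F\phi(M)-\omega\big(\sqrt{2\mathcal K(M)}\big)\ge\phi(B_\alpha,y_\alpha)-I(\alpha)-\omega\big(\sqrt{2\mathcal K(M)}\big),$$
where $\omega$ is a computable modulus of continuity.

Let $\alpha$ approach an optimal array in $\ell^2$, with $I(\alpha)$ converging. The entropy in (9.2) is upper semicontinuous, so $\mathcal K(M)\to0$. Hence these lower bounds converge to $V(\mathsf F\phi)$. Finally, the maximum over $\sigma$ differs from the spherical free energy at inverse temperature $\beta$ by a computable amount that vanishes as $\beta\to\infty$. ∎
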